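# Shuffling Gradient Method with Optimal Worst-case Constants for Convex Finite-sum Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurately an average of $n$ convex $L$-smooth functions can be minimized in $T$ passes without relying on randomness. We propose an aggregated shuffling method that evaluates each component gradient once per epoch. For every sequence of permutations, its error is at most $\frac12(1+\frac3n)\sin^2(\frac{\pi}{4T+2})LR^2$, where $R$ is the initial distance to a solution. This improves the $\mathcal O(1/T)$ rate of variance-reduced shuffling with momentum. For every $n\ge2$ and large $T$, it also beats the worst-case error of every deterministic full-gradient method. With a fixed order and refined parameters, the method attains the optimal coefficient of $LR^2/T^2$ among all deterministic incremental algorithms, for every $n\ge2$. This coefficient is an explicit elliptic integral that tends to $\pi^2/96$ as $n\to\infty$. For arbitrary permutations, we determine the optimal coefficient exactly for odd $n$ and within $\mathcal O(n^{-2})$ for even $n$. Its limit is $\pi^2/32$.**

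## I. Introduction

Many estimation and learning tasks require minimizing an average of smooth convex losses. Shuffling methods process these losses in epochs, each of which follows a permutation of the data. The order may be dictated by storage or by a network, so guarantees that hold for every permutation are of particular interest.

Plain shuffling gradient descent has an $\mathcal O(T^{-2/3})$ rate after $T$ epochs [2], and sharper bounds are known in expectation for random permutations [3]. Nesterov's momentum gives an $\mathcal O(1/T)$ rate that depends on the gradient variance [4]. Variance reduction removes this dependence [5]; see [6, Sec. 3.6] for a recent account. Jiang, Zeng, Xie and Sun [1] combined the two techniques. Their main theorem gives the last-iterate bound $\mathcal O(LR^2/T)$ for arbitrary permutations.

A stronger benchmark comes from spending each epoch on one full gradient. Nesterov's method then has error $\mathcal O(LR^2/T^2)$ [7], and the optimized gradient method (OGM) has error $(1+o(1))LR^2/T^2$ [8], [9]. Drori [10] proved that no deterministic full-gradient method improves on OGM in high dimension. Recent exact results [11], [12] also concern a single function. For component gradients, Woodworth and Srebro [13] showed that the order $LR^2/T^2$ is optimal among deterministic algorithms, but did not determine the constant. The cyclic method DIAG [14] beats unaccelerated gradient descent on strongly convex sums. Independent sampling gives a better dependence on $n$ in expectation [15], [16], but gives no guarantee for a prescribed order. To our knowledge, OGM has remained the best guarantee for convex sums that is valid for every order.

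This paper goes below that benchmark and identifies the limit of such improvements. Define

$$C_n(\kappa)=\frac12\left(\int_0^{\pi/2}\sqrt{\kappa+\frac1n\cos^2\frac\theta2}\;d\theta\right)^2,\qquad \kappa_{\rm a}=\frac{n-1}{4n},\qquad \kappa_{\rm f}=\frac{(n-1)(n-2)}{12n^2}.$$

The contributions are the following.

- Under the assumptions of [1], we give a method whose error is at most $\frac{\pi^2}{32}(1+\frac3n)LR^2/T^2$ for all $T$ and all permutations. The coefficient is below $0.78$ for every $n\ge2$, whereas that of OGM is $1$.
- Refined parameters give the asymptotic coefficients $C_n(\kappa_{\rm a})$ for arbitrary permutations and $C_n(\kappa_{\rm f})$ for any fixed permutation. Their limits as $n\to\infty$ are $\pi^2/32\approx0.308$ and $\pi^2/96\approx0.103$.
- We prove that no deterministic algorithm improves on $C_n(\kappa_{\rm f})$, even if it selects the components adaptively. For arbitrary permutations, $C_n(\kappa_{\rm a})$ is optimal for odd $n$ and within $\mathcal O(n^{-2})$ of optimal for even $n$.

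Section II describes the problem and the algorithm. Section III proves the convergence bounds, Section IV proves the lower bounds, and Section V concludes.

*Mathematical notations:* We write $[n]=\{0,\dots,n-1\}$ and $a_+=\max\{a,0\}$. The norm is Euclidean. For a family $v=(v_j)_{j\in[n]}$, its average is $\bar v=\frac1n\sum_jv_j$. Constants in $\mathcal O(\cdot)$ never depend on $n$.

## II. Problem Description and Algorithm Design

For $n\ge2$, consider

$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x).\tag{1}$$

Let $x_*$ be a solution, let $f^*=f(x_*)$, and let $\|x_0-x_*\|\le R$.

For each component $j$, the algorithm stores a weight $c_j\in[0,1]$ and two vectors. The vector $p_j$ is a multiple of the latest gradient-step point for $f_j$, and $q_j$ is a weighted sum of its past gradients. Given a parameter $\beta>0$, this table defines a linear system in $y,w,\gamma_j,v_j\in\mathbb R^d$:

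$$\begin{gathered}\gamma_j+c_jv_j=y-p_j,\qquad c_j\gamma_j+v_j=w-q_j\qquad(j\in[n]),\\ \bar\gamma=0,\qquad \bar v=(1+\beta)w.\end{gathered}\tag{2}$$

A solution of (2) maximizes a quadratic error bound introduced in Section III. Each query is placed so that this maximum cannot increase.

**Algorithm 1** Aggregated shuffling gradient method

**Initialization:** Choose $x_0$, $T$, $\beta$ and weights $\hat c_1,\dots,\hat c_{nT}\in[0,1)$. Set $c_j=1$ and $p_j=q_j=0$ for all $j$.

**For** each of $T$ epochs, visit the indices in any order. At overall step $t$, with index $i$:

1. Take any solution of (2). Set $b=c_i$ and $c=\hat c_t$.
2. Set $z=\gamma_i+\dfrac{p_i+(b-c)v_i}{1-c}$ and $g=\dfrac1L\nabla f_i(x_0+z)$.
3. Update $c_i\leftarrow c$, $\ p_i\leftarrow(1-c)(z-g)$, $\ q_i\leftarrow q_i+(b-c)g$.

**Output:** Solve (2) once more and return $x_T=x_0+y$.

*Remark 2.1:* A step costs one component gradient and $\mathcal O(d)$ arithmetic operations. Indeed, if $c_j<1$, then

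$$\gamma_j=\frac{y-p_j-c_j(w-q_j)}{1-c_j^2},\qquad v_j=\frac{w-q_j-c_j(y-p_j)}{1-c_j^2}.$$

The last two equations of (2) become a $2\times2$ system for $(y,w)$ with scalar coefficients, maintained by running sums. While unvisited components remain, (2) forces $y=w$. These components can share one value of $\gamma_j$, so there are again two unknown vectors. The memory is $\mathcal O(nd)$, compared with $\mathcal O(d)$ for OGM.

*Remark 2.2:* Tables of points and gradients also appear in [14], [16], [17]. For each component, Lemma 3.1 combines smoothness inequalities in the pattern used for OGM [8], [9]. Deriving a method from such a certificate follows the approach of [18]. The new ingredient is the coupling of $n$ certificates whose weights advance at different times.

## III. Theoretical Analysis

We use the same assumption as [1].

**Assumption 3.1:** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

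Put $z_*=x_*-x_0$ and

$$h_j(x)=\frac{f_j(x_0+x)}L,\qquad H_j(x)=h_j(x)-\frac12\|\nabla h_j(x)\|^2,\qquad U_j(x)=x-\nabla h_j(x).$$

By [7, Thm. 2.1.5],
$$h_j(x)-h_j(x')\le\langle\nabla h_j(x),x-x'\rangle-\tfrac12\|\nabla h_j(x)-\nabla h_j(x')\|^2.$$
Equivalently,

$$H_j(x)-H_j(x')\le\langle\nabla h_j(x),U_j(x)-U_j(x')\rangle.\tag{3}$$

Let $v_j^*=U_j(z_*)$. Since $\nabla f(x_*)=0$, we have $\bar v^*=z_*$.

A superscript $+$ denotes a value after a step. Introduce scalars $K_j$, initially zero, with the update $K_i^+=K_i+\langle g,p_i^+-p_i\rangle$. Define

$$\begin{aligned}B(\gamma,v)&=\frac1n\sum_j\big(\|\gamma_j\|^2+2c_j\langle\gamma_j,v_j\rangle+\|v_j\|^2\big)-\frac{\|\bar v\|^2}{1+\beta},\\ Q(\gamma,v)&=\frac1n\sum_j\big(K_j-\langle\gamma_j,p_j\rangle-\langle q_j,v_j\rangle\big)-\frac12B(\gamma,v).\end{aligned}$$

We first show that $Q$ controls the optimality gap.

**Lemma 3.1:** Suppose Assumption 3.1 holds and $c\le b$ at every step. At any stage and for any $x$, the vectors $\gamma_j=\nabla h_j(x)$ satisfy

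$$\frac{f(x_0+x)-f^*}L\le Q(\gamma,v^*)+\langle\bar\gamma,x\rangle+\frac{\beta\|z_*\|^2}{2(1+\beta)}.\tag{4}$$

*Proof:* We claim that for all $j$ and $x$,

$$(1-c_j)\big(H_j(x)-H_j(z_*)\big)\le K_j+\langle\nabla h_j(x),(1-c_j)U_j(x)-p_j\rangle-\langle q_j,v_j^*\rangle.\tag{5}$$

Initially both sides vanish. At a step with index $i$, evaluate (5) at $z$ and add $b-c$ times (3) for the pair $(z,z_*)$. Since $p_i^+=(1-c)U_i(z)$, this gives

$$(1-c)\big(H_i(z)-H_i(z_*)\big)\le K_i^+-\langle q_i^+,v_i^*\rangle.$$

Adding $1-c$ times (3) for $(x,z)$ proves (5) for the updated table.

Now add $c_j$ times (3) for $(x,z_*)$ to (5), and substitute the definitions of $H_j$ and $U_j$:

$$h_j(x)-h_j(z_*)\le K_j+\langle\gamma_j,x-p_j\rangle-\tfrac12\|\gamma_j\|^2-\langle q_j+c_j\gamma_j,v_j^*\rangle-\tfrac12\|z_*-v_j^*\|^2.$$

Average over $j$ and use $\frac1n\sum_j\|z_*-v_j^*\|^2=\frac1n\sum_j\|v_j^*\|^2-\|z_*\|^2$. ∎

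The next lemma reduces convergence to scalar conditions. Define $\psi_m(c)=(c-m)^2/(1-c^2)$ for $|c|<1$. Set $\psi_1(1)=0$, and $\psi_m(1)=\infty$ for $m\ne1$.

**Lemma 3.2:** Suppose Assumption 3.1 holds. Suppose that at each step $c\le b$ and, for some $m\in\mathbb R$ depending on the step,

$$\sum_{j\ne i}\psi_m(c_j)+(1+c)\big(\psi_m(b)+\psi_m(c)\big)\le n\beta.\tag{6}$$

Suppose also that the final weights satisfy

$$\sum_j\psi_0(c_j)\le n\beta.\tag{7}$$

Then (2) is always solvable, and $f(x_T)-f^*\le\dfrac{\beta LR^2}{2(1+\beta)}$.

*Proof:* We show by induction that $Q\le0$ on the subspace $\mathcal S=\{(\gamma,v):\bar\gamma=0\}$. Initially $Q=-B/2$, and on $\mathcal S$ Jensen's inequality gives $\frac1n\sum_j\|\gamma_j+v_j\|^2\ge\|\bar v\|^2$. Thus $Q\le0$ there.

Assume the claim before a step. A quadratic that is bounded above on a subspace attains its maximum there. System (2) says exactly that $(\gamma,v)\in\mathcal S$ is a stationary point of $Q+\langle\bar\gamma,y\rangle$, so it is solvable. Let $(\gamma^\circ,v^\circ)$ be the selected solution. For $(\gamma,v)\in\mathcal S$, put $\tilde\gamma=\gamma-\gamma^\circ$ and $\tilde v=v-v^\circ$. Then

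$$Q(\gamma,v)=Q(\gamma^\circ,v^\circ)-\tfrac12B(\tilde\gamma,\tilde v)\le-\tfrac12B(\tilde\gamma,\tilde v).$$

Let $\xi=g-\gamma_i^\circ$ and $\eta=\gamma_i-g$, so that $\tilde\gamma_i=\xi+\eta$. The updates and the choice of $z$ give

$$n(Q^+-Q)(\gamma,v)=\langle g-\gamma_i,\;p_i^+-p_i-(b-c)v_i\rangle=\langle\eta,\;(1-c)\xi+(b-c)\tilde v_i\rangle.$$

Set $e_j=\tilde v_j+c_j\tilde\gamma_j$ for $j\ne i$, and $e_i=\tilde v_i+b\xi+c\eta$. Completing squares yields

$$-2Q^+(\gamma,v)\ge\frac1n\Big[\sum_j\|e_j\|^2+\sum_{j\ne i}(1-c_j^2)\|\tilde\gamma_j\|^2+A+2c(1-b)\langle\xi,\eta\rangle\Big]-\frac{\|\bar{\tilde v}\|^2}{1+\beta},$$

where $A=(1-b^2)\|\xi\|^2+(1-c^2)\|\eta\|^2$.

Since $c\le b$, we have $(1-b)^2(1+c)^2\le(1-b^2)(1-c^2)$. Hence $|2c(1-b)\langle\xi,\eta\rangle|\le cA/(1+c)$, and the bracket is at least

$$D=\sum_j\|e_j\|^2+\sum_{j\ne i}(1-c_j^2)\|\tilde\gamma_j\|^2+\frac A{1+c}.$$

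Because $\sum_j\tilde\gamma_j=0$,

$$n\bar{\tilde v}=\sum_je_j-\sum_{j\ne i}(c_j-m)\tilde\gamma_j-(b-m)\xi-(c-m)\eta.$$

If a weight equals $1$, then (6) forces $m=1$, and its term vanishes. Cauchy–Schwarz and (6) therefore give $n^2\|\bar{\tilde v}\|^2\le n(1+\beta)D$. Thus $Q^+\le0$ on $\mathcal S$, completing the induction.

For the final table and arbitrary $(\gamma,v)$, write $n\bar v=\sum_j(v_j+c_j\gamma_j)-\sum_jc_j\gamma_j$. Cauchy–Schwarz and (7) show in the same way that $B\ge0$ on the whole space. Hence $Q+\langle\bar\gamma,y\rangle$ is concave. The final solution of (2) is a stationary point at which this function is nonpositive, so it is nonpositive everywhere. Apply (4) with $x=y$. ∎

Condition (6) is easiest to check when the weights are cosines.

**Lemma 3.3:** Let $0\le\alpha<\alpha'<\pi$, and put

$$\omega=\alpha'-\alpha,\quad\tau=\tan\frac\omega2,\quad\alpha_\circ=\frac{\alpha+\alpha'}2,\quad m=\frac{\cos\alpha_\circ}{\cos(\omega/2)},\quad\chi(\theta)=\frac{m-\cos\theta}{\sin\theta},$$

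with $\chi(0)=0$ if $\alpha=0$. Suppose $b=(\cos\alpha)_+$, $c=(\cos\alpha')_+$, and $c_j=(\cos\alpha_j)_+$ with $\alpha_j\in[\alpha,\alpha']$ for $j\ne i$. Then the left side of (6), evaluated at $m_+$, is at most

$$\sum_{j\ne i}\chi(\alpha_j)^2+2(1+c)\tau^2\le(n+1+2c)\tau^2.\tag{8}$$

If $\alpha>0$, then on $[\alpha,\alpha']$,

$$|\chi(\theta)-(\theta-\alpha_\circ)|\le\frac{\omega\tau}2\max_{[\alpha,\alpha']}|\cot|.\tag{9}$$

*Proof:* We have $|m|\le1$, so $\chi'=(1-m\cos\theta)/\sin^2\theta\ge0$. Moreover, $m=\cos\alpha-\tau\sin\alpha=\cos\alpha'+\tau\sin\alpha'$. Hence $\chi(\alpha')=\tau$, and $\chi(\alpha)=-\tau$ if $\alpha>0$. In all cases $|\chi|\le\tau$ on the interval. Taking positive parts does not increase distances or absolute values, so

$$\psi_{m_+}((\cos\theta)_+)\le\psi_m(\cos\theta)=\chi(\theta)^2.$$

This proves (8). For (9), substitute $\chi'=1-\chi\cot\theta$ into $2\chi(\theta)=\int_\alpha^\theta\chi'-\int_\theta^{\alpha'}\chi'$. ∎

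The refined weights follow a curve that will also define the hard instances. Given $\kappa\ge0$ with $\frac1{12}\le\kappa+\frac1n\le1$, define $W$, $\Lambda$ and $\theta(s)$ by

$$W(\theta)=\sqrt{\kappa+\tfrac1n\cos^2\tfrac\theta2},\qquad\Lambda=\int_0^{\pi/2}W,\qquad W(\theta(s))\,\theta'(s)=\Lambda,\quad\theta(0)=0.\tag{10}$$

Every value of $\kappa$ used below satisfies this restriction. We have $\theta(1)=\pi/2$ and $C_n(\kappa)=\Lambda^2/2$. On $[0,2\pi/3]$, the function $W$ is decreasing and $1/48\le W^2\le1$. Therefore, while $\theta\le2\pi/3$, the derivative $\theta'$ lies between positive absolute constants, and each higher derivative is bounded uniformly in $n$.

For large $T$ and $0\le s\le T$, let

$$\rho(s)=\sqrt{s^2+T}-\sqrt T,\qquad\vartheta(s)=\theta\Big(\frac{\rho(s)}{\rho(T-1)}\Big).$$

Given times $s_t$, the refined parameters are

$$\hat c_t=(\cos\vartheta(s_t))_+,\qquad\beta=(1+T^{-1/3})\Lambda^2/T^2.\tag{11}$$

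We can now prove the main convergence result.

**Theorem 3.1:** Suppose Assumption 3.1 holds. There is an absolute constant $T_0$ such that the following statements hold.

(i) Let $T\ge1$. Use $\hat c_t=\cos\frac{k\pi}{2T+1}$ during epoch $k$, and $\beta=(1+\frac3n)\tan^2\frac\pi{4T+2}$. For every sequence of permutations,

$$f(x_T)-f^*\le\frac12\Big(1+\frac3n\Big)\sin^2\Big(\frac\pi{4T+2}\Big)LR^2\le\frac{\pi^2}{32}\Big(1+\frac3n\Big)\frac{LR^2}{T^2}.$$

(ii) Let $T\ge T_0$. Use (11) with $\kappa=\kappa_{\rm a}$ and $s_t=\lceil t/n\rceil$. For every sequence of permutations,

$$f(x_T)-f^*\le(1+T^{-1/3})\,C_n(\kappa_{\rm a})\frac{LR^2}{T^2}.$$

(iii) Let $T\ge T_0$. Use (11) with $\kappa=\kappa_{\rm f}$ and $s_t=t/n$. If all epochs use the same permutation, then

$$f(x_T)-f^*\le(1+T^{-1/3})\,C_n(\kappa_{\rm f})\frac{LR^2}{T^2}.$$

*Proof:* In each case the weights are nonincreasing, so it suffices to verify (6) and (7).

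For (i), let $\omega=\pi/(2T+1)$. During epoch $k$, apply Lemma 3.3 on $[(k-1)\omega,k\omega]$. The bound (8) is at most $(n+3)\tau^2=n\beta$. At the end, $\psi_0(c_j)=\cot^2(T\omega)=\tau^2\le\beta$. Finally,
$$\frac\beta{1+\beta}\le\Big(1+\frac3n\Big)\frac{\tau^2}{1+\tau^2}=\Big(1+\frac3n\Big)\sin^2\frac\omega2.$$

For (ii) and (iii), the last epoch has $s_t\ge T-1$. All final weights are therefore zero, and (7) holds. At step $t$, apply Lemma 3.3 with $\alpha=\vartheta((s_t-1)_+)$ and $\alpha'=\vartheta(s_t)$. We have
$$\rho(T-1)=T\big(1+\mathcal O(T^{-1/2})\big),\qquad\alpha'\le\pi/2+\mathcal O(1/T).$$
Since $W$ is decreasing and $\rho'$ is increasing,

$$\omega W(\alpha')\le\frac{\Lambda\rho'(s_t)}{\rho(T-1)},\qquad\rho'(s_t)\le\min\{1,s_t/\sqrt T\}.\tag{12}$$

In particular, $4\tau^2=\omega^2(1+\mathcal O(T^{-2}))$. Also $(1+c)/2=\cos^2(\alpha'/2)+\mathcal O(1/T)$.

In case (ii), the right side of (8), divided by $n$, equals

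$$4\tau^2\Big(\kappa_{\rm a}+\frac{1+c}{2n}\Big)=\omega^2W(\alpha')^2\big(1+\mathcal O(1/T)\big).$$

By (12), this is at most $\beta$ for large $T$.

In case (iii), first suppose $s_t\le\sqrt T/10$. Then (12) gives $\omega^2\le0.48\,\Lambda^2/\rho(T-1)^2$. The right side of (8) is at most $4n\tau^2$, which is at most $n\beta$ for large $T$.

Now suppose $s_t>\sqrt T/10$. The inequalities $\rho'/\rho\le2/s$ and $\rho''/\rho'\le1/s$ show that $\vartheta'/\vartheta$ and $\vartheta''/\vartheta'$ are $\mathcal O(T^{-1/2})$ on $[s_t-1,s_t]$. Thus $\omega/\alpha=\mathcal O(T^{-1/2})$. Since the order is fixed, the other $n-1$ components have the angles

$$\vartheta(s_t-l/n)=\alpha_\circ+\omega\Big(\frac12-\frac ln\Big)+\mathcal O(\omega T^{-1/2}),\qquad l=1,\dots,n-1.$$

Use (9) and the identity $\frac1n\sum_{l=1}^{n-1}(\frac12-\frac ln)^2=\kappa_{\rm f}$. The left side of (8), divided by $n$, is then $\omega^2W(\alpha')^2(1+\mathcal O(T^{-1/2}))$. By (12), this is again at most $\beta$ for large $T$. Lemma 3.2 completes the proof. ∎

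*Remark 3.1:* The bound in [1] is $\frac{2+5e^{3/2}T}{2T(T+2)}LR^2$, and that method needs an additional full gradient per epoch. Part (i) has the same assumptions and also uses the horizon $T$. In (i) and (ii), an adversary may choose each index after seeing the preceding run.

*Remark 3.2:* In dimension $d\ge T+1$, every deterministic method using $T$ evaluations of $(f,\nabla f)$ has worst-case error at least $(1-o(1))LR^2/T^2$ [10]. Taking all $f_i$ equal places that example in our class. Theorem 3.1 therefore separates shuffling methods from full-gradient methods for every $n\ge2$. This comparison concerns the worst case under Assumption 3.1, rather than each individual instance.

## IV. Lower Bounds

A *deterministic incremental algorithm* chooses each pair $(i,x)$ from the preceding answers and receives $(f_i(x),\nabla f_i(x))$. Its output is an arbitrary function of these answers, and it may know $n,L,R,T$.

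The *reversal order*, known as FlipFlop [19], uses $0,\dots,n-1$ in odd epochs and the reverse permutation in even epochs. Put

$$n_1=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad n_2=n-1-n_1,\qquad\kappa_{\rm r}=\frac{n_1n_2}{n(n-1)}.$$

Thus $\kappa_{\rm r}=\kappa_{\rm a}$ for odd $n$, and $\kappa_{\rm r}=\kappa_{\rm a}-\frac1{4n(n-1)}$ for even $n$. We treat two cases together.

- **Case A:** The indices are unrestricted, $\kappa=\kappa_{\rm f}$, and $G=[n]$.
- **Case B:** The indices follow the reversal order, $\kappa=\kappa_{\rm r}$, and $G=\{n_1\}$.

As in [13], the instance is built while the algorithm runs. It combines a quadratic chain with a smoothed maximum of affine functions. The latter device is adapted from [10]. Symbols introduced from here on are local to this section.

Divide the run into *phases* of $N=nM$ queries. For a phase with indices $i_1,\dots,i_N$, let $\mu=1/|G|$, and let $\mu_t=\mu$ if $i_t\in G$ and $\mu_t=0$ otherwise. Then $\sum_t\mu_t=M$.

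Call $a=(a^0,\dots,a^{N+1})$ *$i$-admissible* if $a^t=a^{t+1}$ whenever neither $i_t$ nor $i_{t+1}$ equals $i$. Here $i_0$ and $i_{N+1}$ equal no index. For $\phi,\phi'\in\mathbb R$ and $X\in\mathbb R^N$, define

$$E_\lambda(\phi,\phi',X,a)=\frac12\Big[(\phi-a^0)^2+\sum_{t=1}^N(X_t-\sqrt{\mu_t}\,a^t)^2+\lambda(\phi'-a^{N+1})^2\Big].$$

The first lemma shows that every phase can be made to act as the same quadratic link.

**Lemma 4.1:** Let $k=\kappa/(M+2)$. There is $\lambda\in[0,1]$, depending only on the indices of the phase, such that for all $\phi,\phi'$,

$$\min\frac1n\sum_iE_\lambda(\phi,\phi',X,a_i)=\frac k2(\phi-\phi')^2.$$

The minimum is over $X$ and $i$-admissible sequences $a_i$. It is attained with every $a_i^t$ between $\phi$ and $\phi'$.

*Proof:* We may take $X_t=\sqrt{\mu_t}\,\phi_t$. Clipping all $\phi_t$ and $a_i^t$ to the interval between $\phi$ and $\phi'$ preserves admissibility and increases no term. By translation and scaling, the minimum has the form $k(\lambda)(\phi-\phi')^2/2$. The function $k(\lambda)$ is continuous by compactness, and $k(0)=0$. It suffices to prove $k(1)\ge k$. This is trivial for $n=2$, where $\kappa=0$, so let $n\ge3$.

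Take $\phi=0$, $\phi'=1$ and $\lambda=1$. Twice the objective is at least

$$\mathcal E=\frac1n\sum_i(a_i^0)^2+\frac1n\sum_t\mu_tD_t^2+\frac1n\sum_i(1-a_i^{N+1})^2,\qquad D_t^2=\sum_{i\ne i_t}(a_i^t-\phi_t)^2.$$

*Case A.* For $b\in\mathbb R^n$ with sorted entries $b_{(1)}\le\dots\le b_{(n)}$, put

$$\Gamma(b)=\sum_{l=1}^nw_lb_{(l)},\qquad w_l=\frac{6(l-1)(n-l)}{n(n-1)(n-2)}.$$

These weights are nonnegative and sum to one. They satisfy $w_1=w_n=0$ and $w_l\le3/n$.

Start from $b=(a_i^0)_i$, and at step $t$ replace entry $i_t$ by $a_{i_t}^{t+1}$. By admissibility, the other entries at that step are $a_i^t$, and the final vector is $(a_i^{N+1})_i$. Sort these other entries as $d_1\le\dots\le d_{n-1}$. Whatever the value of entry $i_t$, monotonicity of $\Gamma$ places $\Gamma(b)$ between $\sum_lw_{l+1}d_l$ and $\sum_lw_ld_l$. Its increase at step $t$ is therefore at most

$$\frac{6\sum_{l=1}^{n-1}(2l-n)(d_l-\phi_t)}{n(n-1)(n-2)}\le\frac{D_t}{\sqrt{n^3\kappa}}.$$

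Here we used $\sum_l(2l-n)=0$, $\sum_l(2l-n)^2=n(n-1)(n-2)/3$, and Cauchy–Schwarz. This last estimate is the classical bound on Gini's mean difference by the standard deviation.

Summing over $t$ and using $w_l\le3/n$ at the two ends gives

$$1\le\Big(\frac3n\sum_i(a_i^0)^2\Big)^{1/2}+\sum_t\frac{D_t}{\sqrt{n^3\kappa}}+\Big(\frac3n\sum_i(1-a_i^{N+1})^2\Big)^{1/2}\le\sqrt{(6+M/\kappa)\,\mathcal E}.$$

*Case B.* The indices below and above $n_1$ form two groups of sizes $n_1,n_2\ge n/4$. At the $l$-th query of index $n_1$, let $e_l$ be the mean of $a_i^t$ over the group served first in that epoch. Let $e_0$ be the initial mean of the group served second in the first epoch of the phase.

The group served first in one epoch is served second in the next. Hence the two group means at the $l$-th query of $n_1$ are $e_{l-1}$ and $e_l$, and $e_M$ is a group mean at time $N+1$. At that query, $D_t^2\ge\frac{n_1n_2}{n-1}(e_l-e_{l-1})^2$. Consequently,

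$$\mathcal E\ge\frac{e_0^2}4+\kappa\sum_{l=1}^M(e_l-e_{l-1})^2+\frac{(1-e_M)^2}4\ge\frac1{8+M/\kappa}.$$

Since $\kappa\le1/4$, both cases give $k(1)\ge\kappa/(M+2)$. ∎

We join the phases along the curve (10). For $0<s\le1$, put

$$P=\theta'\cot\theta,\qquad I=\frac{\theta'}{\sin\theta},\qquad Z=\frac{\theta'}2\cot\frac\theta2,\qquad S=-\frac{Z'+Z^2}n.$$

**Lemma 4.2:** We have $\kappa(I'+PI)=S\ge0$ and $(1/Z)'\ge1$. For $0<\varepsilon<1$,

$$\kappa I(\varepsilon)+\frac{Z(1)}n+\int_\varepsilon^1\Big(S-\frac\kappa2(I^2+P^2)\Big)ds\ge(1-\varepsilon)C_n(\kappa).\tag{13}$$

*Proof:* Differentiating $W^2\theta'^2=\Lambda^2$ gives $W^2\theta''=\theta'^2\sin\theta/(4n)\ge0$. Also,

$$I'+PI=\frac{\theta''}{\sin\theta},\qquad Z'+Z^2=\frac{\theta''}2\cot\frac\theta2-\frac{\theta'^2}4.$$

These identities give $S=\kappa\theta''/\sin\theta\ge0$, and hence $(1/Z)'\ge1$.

For $Y=\cos\theta$, we have $Y'=PY-I=-2Z(1-Y)$. It follows that

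$$S-\frac\kappa2(I^2+P^2)-\Big(\kappa IY-\frac{Z(1-Y)}n\Big)'=\frac\kappa2(I^2-P^2)+\frac{Z^2(1-Y)}n=\frac{\Lambda^2}2.$$

Integrate and use $Y(1)=0$. The left side of (13) exceeds the right side by $(\kappa I(\varepsilon)+Z(\varepsilon)/n)(1-Y(\varepsilon))\ge0$. ∎

**Theorem 4.1:** For every $\delta>0$ there is $T_\delta$, independent of $n$, with the following property. Let $T\ge T_\delta$ and $d\ge12nT$. For every deterministic incremental algorithm making $nT$ queries, there is an instance satisfying Assumption 3.1 and $\|x_0-x_*\|\le R$ on which its output $\hat x$ satisfies

$$f(\hat x)-f^*\ge(1-\delta)\,C_n(\kappa_{\rm f})\frac{LR^2}{T^2}.$$

If the algorithm follows the reversal order, the same holds with $C_n(\kappa_{\rm r})$ in place of $C_n(\kappa_{\rm f})$.

*Proof:* Let $M=\lceil\sqrt T\rceil$. Append unused queries, continuing the order in Case B, so that the run has exactly $M$ phases. Fix $\varepsilon\in(0,1/2)$. Constants in $\mathcal O(\cdot)$ may depend on $\varepsilon$. Define

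$$\Delta=\frac{1-\varepsilon}M,\qquad s_j=\varepsilon+j\Delta,\qquad r_j=1-\Delta P(s_j),\qquad r=\min_{1\le j\le M}r_j,\qquad\varrho=r^2-\Delta.$$

Then $r_j\le1$ and $r,\varrho=1-\mathcal O(\Delta)$. Take $M$ so large that $r\ge1/2$, $\varrho>0$ and $M\ge Z(\varepsilon)$.

*Step 1: Heights.* Each $i\in G$ carries a height $\zeta_i$, initially $\varrho\mu\Delta Z(\varepsilon)/M\le\mu\Delta$. Each query of $i$ increases $1/\zeta_i$ by $1/(\varrho\mu)$. Let

$$\tilde Z_j=\big(1/Z(s_{j-1})+\Delta\big)^{-1}.$$

Lemma 4.2 gives $\tilde Z_j\ge Z(s_j)$. At the end of phase $j<M$, multiply all heights by $Z(s_j)/\tilde Z_j$. At the end of phase $M$, multiply them by zero. Let $\sigma_{ij}$ be the amount that $\zeta_i$ loses in this multiplication, and put $\sigma_{ij}=0$ for $i\notin G$.

Heights never increase, so they stay at most $\mu\Delta$. Thus $r^2\mu-\zeta\ge\varrho\mu$ for every height $\zeta$, and a query changes $\zeta$ to

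$$\zeta^+\le\Big(\frac1\zeta+\frac1{r^2\mu-\zeta}\Big)^{-1}=\zeta-\frac{\zeta^2}{r^2\mu}.\tag{14}$$

A phase contains $M|G|$ queries in $G$, so the mean of $1/\zeta_i$ over $G$ grows by $M/(\varrho\mu)$ during it. By induction, the harmonic mean of the heights just before the $j$-th multiplication is $\varrho\mu\Delta\tilde Z_j/M$. The arithmetic mean is at least as large. Hence $\frac1n\sum_i\sigma_{ij}\ge\sigma_j\ge0$, where

$$\begin{aligned}\sigma_j&=\frac{\varrho\Delta}{nM}\big(\tilde Z_j-Z(s_j)\big)=\frac{\Delta^2}M\big(S(s_j)+\mathcal O(\Delta)\big)\quad(j<M),\\ \sigma_M&=\frac{\varrho\Delta}{nM}\tilde Z_M=\frac\Delta M\Big(\frac{Z(1)}n+\mathcal O(\Delta)\Big).\end{aligned}\tag{15}$$

*Step 2: The functions.* Use coordinates $X_{j,t}$ for $1\le j\le M$ and $1\le t\le N+1$, ordered lexicographically. Write $X_j=(X_{j,t})_{t\le N}$, $y_j=X_{j,N+1}/\sqrt3$ and $y_0=1$. Let $\lambda_j$ be given by Lemma 4.1 for phase $j$. Define

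$$F_i(X)=\min_{a,u}\Big\{\sum_{j=1}^M\Big[E_{\lambda_j}(y_{j-1},r_jy_j,X_j,a_j)+\tfrac12(y_j-u_j)^2\Big]+\Pi_i(a,u)\Big\}.\tag{16}$$

Here $a_j$ is $i$-admissible for phase $j$, and all entries of $a$ and $u$ lie in $[0,1]$. For $i\notin G$, set $\Pi_i=0$. For $i\in G$, let $\Pi_i$ be the maximum of the *terminal piece* $\sum_{l=1}^M\sigma_{il}(1-u_l)$ and the pieces

$$\sum_{l<j}\sigma_{il}(1-u_l)+\zeta_{j,t}\big(1-a_j^t/r\big).\tag{17}$$

There is one piece (17) for each query $(j,t)$ of $i$, and $\zeta_{j,t}$ is the height of $i$ just before that query.

The function $F_i$ is a Moreau envelope of a closed convex function, composed with an affine map. The linear part of this map has norm at most one, because each $y_j$ occurs in at most three squares, each time with coefficient at most one. Thus $F_i$ is convex and $1$-smooth. Put $F=\frac1n\sum_iF_i$.

Clipping $X_{j,t}$ to $[0,\sqrt{\mu_t}]$ for $t\le N$, and $y_j$ to $[0,2]$, increases no square in (16). Hence $F$ has a minimizer of squared norm at most $R_0^2=M(M+12)$.

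*Step 3: Answers depend only on the past.* Suppose query $(j,t)$ has index $i$, and $X$ vanishes at coordinate $(j,t)$ and at all later coordinates. Form $\tilde F_i$ from (16) by deleting the squares involving later coordinates, the terminal piece, and the pieces of later queries. For $i\notin G$, keep $\Pi_i=0$. The function $\tilde F_i$ is differentiable, satisfies $\tilde F_i\le F_i$, and is determined by the indices chosen so far.

Take optimal variables for $\tilde F_i(X)$. Set all entries of $a$ after $a_j^t$, and all $u_l$ with $l\ge j$, to zero. This is admissible, and all deleted squares vanish.

If $i\in G$, write $\zeta=\zeta_{j,t}$. Admissibility ties $a_j^t$ to no other variable. It has quadratic cost $\mu(a_j^t)^2/2$, and the maximum of the pieces is $(\zeta/r)$-Lipschitz in it. Optimality therefore gives $a_j^t\le\zeta/(r\mu)$. By (14), the current piece (17) is at least

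$$\sum_{l<j}\sigma_{il}(1-u_l)+\zeta^+.$$

Every deleted piece is at most this number, because any later height plus the intervening losses $\sigma_{il}$ is at most $\zeta^+$.

Thus $F_i(X)=\tilde F_i(X)$ in both cases. The differentiable function $F_i-\tilde F_i$ is minimized at $X$, so the gradients agree as well.

*Step 4: The resisting oracle.* Set

$$f_i(x)=\frac{LR^2}{R_0^2}F_i\Big(\frac{R_0}RV^\top(x-x_0)\Big),$$

where the orthonormal columns of $V$ are chosen during the run. When query $(j,t)$ arrives, choose all remaining columns up to $(j,t)$. Make them orthogonal to the earlier columns and to every displacement $x-x_0$ queried so far, including the current one. Later columns will also be orthogonal to these displacements. Step 3 then determines an answer consistent with the final instance.

Choose the last column orthogonal also to $\hat x-x_0$. These choices need at most $2nM^2+M+1\le12nT$ dimensions. The instance satisfies Assumption 3.1 and has a minimizer within distance $R$ of $x_0$. The output corresponds to a point $\hat X$ with $y_M=0$.

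*Step 5: The gap.* First take all $y_j=u_j=1$, and use the minimizers from Lemma 4.1. Their entries satisfy $a_j^t\ge r_j\ge r$, so every $\Pi_i$ vanishes. Hence

$$\min F\le\frac k2\sum_{j=1}^M\Delta^2P(s_j)^2.\tag{18}$$

To bound $F(\hat X)$ below, clip its coordinates as in Step 2 and keep only the terminal pieces. Choose $\sigma'_{ij}\in[0,\sigma_{ij}]$ with average $\sigma_j$ over $i$. Note that $\sigma'_{ij}\le\Delta$. For $u\le1$,

$$\tfrac12(y-u)^2+\sigma_{ij}(1-u)\ge\sigma'_{ij}(1-y)-\tfrac12(\sigma'_{ij})^2.$$

Lemma 4.1 and (15) now give

$$F(\hat X)\ge\sum_{j=1}^M\Big[\frac k2(y_{j-1}-r_jy_j)^2+\sigma_j(1-y_j)\Big]-\mathcal O(\Delta^2/M),$$

with $y_0=1$, $y_M=0$ and $y_j\in[0,2]$. Bound the $j$-th square using $\frac12x^2\ge\Delta I(s_j)x-\frac12\Delta^2I(s_j)^2$. For $1\le j<M$, the resulting coefficient of $y_j$ is

$$k\Delta\big(I(s_{j+1})-r_jI(s_j)\big)-\sigma_j=\frac{\Delta^2}M\Big([\kappa(I'+PI)-S](s_j)+\mathcal O(\Delta)\Big)=\mathcal O(\Delta^3/M),$$

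by Lemma 4.2. These terms contribute $\mathcal O(\Delta^2/M)$ in total. Subtracting (18) yields

$$F(\hat X)-\min F\ge k\Delta I(s_1)+\sum_{j=1}^M\Big[\sigma_j-\frac{k\Delta^2}2\big(I(s_j)^2+P(s_j)^2\big)\Big]-\mathcal O(\Delta^2/M).$$

By (15) and a Riemann sum estimate, the right side equals $\Delta/M$ times the left side of (13), up to $\mathcal O(\Delta^2/M)$. Therefore

$$f(\hat x)-f^*\ge\frac{(1-\varepsilon)^2C_n(\kappa)-\mathcal O(1/M)}{M^3(M+12)}\,LR^2.$$

Finally, $M^4/T^2\to1$, and $C_n(\kappa)$ is bounded below by a positive absolute constant. Choose $\varepsilon$ small and then $T$ large. ∎

*Remark 4.1:* Theorems 3.1 and 4.1 show that, in high dimension, the deterministic oracle complexity of reaching error $\epsilon$ in (1) is

$$(1+o(1))\,n\sqrt{C_n(\kappa_{\rm f})\,LR^2/\epsilon}\qquad\text{as }\epsilon/(LR^2)\to0,$$

uniformly in $n\ge2$. This supplies the leading constant in the bound of [13]. For $n=2$, the coefficient $C_n(\kappa_{\rm f})$ equals $1/2$. For large $n$, the number of gradients is about $\pi/\sqrt{96}\approx0.32$ times that required by OGM.

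## V. Conclusion

This paper has improved the $\mathcal O(1/T)$ guarantee of [1] to an $\mathcal O(1/T^2)$ guarantee whose leading constant is smaller than that of any deterministic full-gradient method. With a fixed permutation, the constant is optimal among all deterministic incremental algorithms. With arbitrary permutations, it is optimal for odd $n$, and the price of an adversarial order tends to a factor of three in the error as $n$ grows. It remains open to close the $\mathcal O(n^{-2})$ gap for even $n$ under arbitrary permutations, and to determine whether these constants are attainable with less memory.
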